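\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,mathtools,dsfont}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\indic}[1]{\mathds{1}_{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\numberwithin{equation}{section}

\begin{document}

\title[Reinforced regression on a single sample]{Reinforced regression on a single sample:\\ a counterexample and the statistical cost of depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

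\begin{abstract}
Reinforced regression enlarges the basis of a least squares Monte Carlo scheme by value functions computed at later dates. Its convergence analysis [Bayer, Belomestny, Hager, Pigato, Schoenmakers, Spokoiny, arXiv:2011.12382] assumes a new sample at every date, whereas the method is run on a single sample of trajectories. We show that the analysis does not carry over. We construct a bounded stopping problem with horizon five on which the method, at any depth $I\ge4$, converges with independent samples. With a single sample, neither the computed price nor the value of the computed strategy converges to the true value. We then prove a single-sample error bound for the truncated method on bounded control problems, with the approximation error measured against bounded elements of the regression space. Its statistical term grows with the depth, and examples show that this is necessary. With $K\ge10$ basis functions, large $I$ and $M$ trajectories, the worst-case squared statistical error is of order $KI/M$ for one exercise right and $KI^2/M$ for two, up to a factor $\log M$ and provided the respective ratio is at most one.
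\end{abstract}

\maketitle

\section{Introduction}

Many stochastic control problems, such as the valuation of Bermudan options, swing contracts and gas storage, are driven by a Markov process whose dimension rules out a grid. They are usually solved by backward induction along simulated trajectories, with every conditional expectation replaced by a linear regression \cite{TVR}. A small basis may then miss the shape of the value function, while a large basis is expensive and overfits.

\emph{Reinforced regression} is designed to avoid both difficulties. It was introduced for optimal stopping in \cite{BSSZ}: to $K$ fixed basis functions one adds the value function just computed for the next date. In \cite{ROC} the method was extended to control problems, and the resulting recursion was limited to a chosen \emph{depth} $I$. In the error bound of \cite{ROC}, the $R$ reinforcing functions count as $R$ ordinary regressors. With $M$ trajectories, each regression has a squared statistical error of order $(K+R)\log M/M$, whatever the depth.

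That bound is proved for an algorithm which draws a new sample at each date. The algorithms that are implemented use a single sample throughout, and \cite[Remark~6.5]{ROC} expects the conclusions to be similar for them. For approximation spaces fixed in advance there is much support for this view. Single-sample error bounds are proved in \cite{Eg,Z18,Z20}, and the look-ahead bias of the Longstaff--Schwartz method is found in \cite{WLC} to be asymptotically proportional to $K/M$. These results do not cover regressors which are themselves computed from the sample, and the estimate in \cite[Section~4]{BSSZ} treats the reinforcing functions as given.

In this work we determine how much of the analysis survives on a single sample. First, the bound of \cite{ROC} fails, with any constants and any rate. We give one stopping problem, with horizon five, bounded payoffs and five bounded basis functions, in which for $I\ge4$ all approximation errors vanish as $M\to\infty$. The method therefore converges with independent samples. With a single sample it is inconsistent, and the computed strategy loses a fixed amount with probability eventually above $0.99$ (Theorem~\ref{thm:incons}).

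Second, a modified bound does hold for bounded cash-flows and truncated regressions (Theorem~\ref{thm:upper}). The approximation error has to be measured against bounded elements of the regression space. Moreover, for fixed sets of controls and actions, the dimension factor $K\log M$ becomes $KI(I+\log M)$. For stopping with one exercise right it becomes $KI\log M$.

Third, this dependence on the depth is real (Theorem~\ref{thm:lower}). For $L\in\{1,2\}$, $K\ge10$, large $I$ and $M\ge KI^L$, we construct a problem with $L$ exercise rights and horizon $I$ in which the mean squared error and the expected loss of the strategy are at least of order $KI^L/M$. On the same problem, standard regression on a single sample and reinforced regression on independent samples both have mean squared error $O(K\log M/M)$. These problems depend on $K$, $I$ and $M$. All our examples are worst-case constructions, and singular regressions are solved by the usual minimal-norm rule.

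Several of our tools are borrowed. The upper bound combines the counting of polynomial sign patterns \cite{War,GJ}, Dudley's packing argument \cite{Dud} and symmetrization with a quadratic offset \cite{LRS}. That regressors selected on the data can fit noise goes back at least to \cite{Fr}. It is the theme of adaptive data analysis \cite{Dw}, where it is also folklore that the digits of an exact average can reveal the sample. Reading such digits by a deep piecewise linear map is the bit extraction technique of \cite{BMM,BHLM}. There the weights are chosen freely. Here they have to be produced by the least squares steps of the algorithm itself.

\subsection*{Outline of the paper}
Section~\ref{sec:setting} recalls the algorithms and the bound for independent samples. The counterexample is given in Section~\ref{sec:incons} and the single-sample bound in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds, first for one exercise right and then for two.

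\section{Setting}\label{sec:setting}

We use the framework of \cite{ROC}. Let $(X_j)_{j=0}^J$ be a Markov chain on $\mathcal X$ with marginals $\mu_j$ and transition operators $P_jf(x)=\E[f(X_{j+1})\mid X_j=x]$. Controls $y$ and actions $a$ lie in finite sets $\cL$ and $\cK$. Given bounded cash-flows $H_j$, non-empty sets $K_j(y,x)\subset\cK$ and updates $\varphi_{j+1}:\cK\times\cL\to\cL$, put
\[
(\mathcal B_jc)(y,x)=\max_{a\in K_j(y,x)}\bigl\{H_j(a,y,x)+c(\varphi_{j+1}(a,y),x)\bigr\}.
\]
The true value and continuation functions satisfy $c_J^*=0$, $v_j^*=\mathcal B_jc_j^*$ and $c_j^*=P_jv_{j+1}^*$. We write $c(y)$ for $c(y,\cdot)$. The letter $C$ denotes absolute constants.

\begin{example}\label{ex:stopping}
A \emph{stopping problem with $L$ rights} and payoffs $g_j\ge0$ has $\cL=\{0,\dots,L\}$, value zero at $y=0$, and
\[
(\mathcal B_jc)(y)=\max\{c(y),\,g_j+c(y-1)\},\qquad 1\le y\le L.
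\]
The holder starts with $L$ rights. For $L=1$ we omit the argument $y=1$.
\end{example}

Fix basis functions $\psi_1,\dots,\psi_K$, sets $\cL^y\subset\cL$ with at most $R$ elements, a depth $I\ge0$ and truncation levels $W_j$. In Example~\ref{ex:stopping} we always take $\cL^y=\{1,\dots,L\}$, as is done in \cite{ROC}. For $0\le i\le I$ the algorithm sets $c_J^{(i)}=0$ and $v_j^{(i)}=\mathcal B_jc_j^{(i)}$. For $j<J$ it computes $c_j^{(i)}(y)$ by least squares over $M$ independent trajectories, and truncates the fitted function to $[-W_j,W_j]$. The regressors are
\[
\psi_1(X_j),\dots,\psi_K(X_j)\qquad\text{and, if }i\ge1,\qquad v_{j+1}^{(i-1)}(z,X_j),\quad z\in\cL^y.
\]
The target is $v_{j+1}^{(i)}(y,X_{j+1})$ in algorithm A and $v_{j+1}^{(I)}(y,X_{j+1})$ in algorithm B. All our results hold for both. If the coefficients are not unique, we take those of minimal norm. We only use two consequences of this rule: a regressor that vanishes on the whole sample gets coefficient zero, and a zero target gives the zero function.

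The output is $c_j=c_j^{(I)}$ and $v_j=v_j^{(I)}$. The random space spanned by the regressors of $c_j(y)$ is denoted by $\Psi_j^y$, or by $\Psi_j$ in Example~\ref{ex:stopping}. Depth $I=0$ is \emph{standard regression}. By backward induction, for $i\ge J-j$ the function $c_j^{(i)}$ is that of the \emph{full recursion}, in which the same $v_{j+1}$ supplies the target and the reinforcing functions. For one right this is the algorithm of \cite{BSSZ}.

We speak of a \emph{single sample} if all regressions use the same trajectories, and of \emph{independent samples} if each date has $M$ trajectories of its own. The computed strategy takes at each date an action attaining the maximum in $\mathcal B_jc_j$. Its \emph{loss} is the true initial value minus its expected reward on a new trajectory. We also consider the errors
\[
\cE_j^2=\E\int\max_y|c_j(y)-c_j^*(y)|^2\,d\mu_j,\qquad
\delta_j^2=\max_y\E\inf_{w\in\Psi_j^y}\|w-P_jv_{j+1}(y)\|_{L^2(\mu_j)}^2 .
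\]
The quantity $\bar\delta_j\ge\delta_j$ is defined like $\delta_j$, with the infimum restricted to $\|w\|_\infty\le W_j$.

Finite truncation levels are \emph{admissible} if $|v_{j+1}^{(i)}|\le W_j$ for all values of the regression coefficients. The levels $W_j=\sum_{l>j}\|H_l\|_\infty$ are admissible. For one right, so is every constant level $W\ge\max_l\|g_l\|_\infty$, including the one used in \cite{ROC}.

Pointwise we have $|v_{j+1}(y)-v_{j+1}^*(y)|\le\max_z|c_{j+1}(z)-c_{j+1}^*(z)|$. The triangle and Jensen inequalities therefore give, under either sampling scheme,
\begin{equation}\label{eq:propagation}
\cE_j\le\cE_{j+1}+\Bigl(\sum_{y\in\cL}\E\|c_j(y)-P_jv_{j+1}(y)\|_{L^2(\mu_j)}^2\Bigr)^{1/2},\qquad\cE_J=0.
\end{equation}
By \cite[Theorem~11.5]{GKKW} and scaling, truncated least squares over a fixed space of dimension $d\ge1$, with targets bounded by the truncation level $W$, has mean squared error at most $CW^2d\log(2M)/M$ plus twice the squared approximation error. With \emph{independent samples} and admissible levels this applies conditionally on the later dates, so that
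\begin{equation}\label{eq:independent}
\cE_j\le\sqrt{|\cL|}\,\sum_{l=j}^{J-1}\Bigl(CW_l\sqrt{\frac{(K+R)\log(2M)}{M}}+\sqrt2\,\delta_l\Bigr).
\end{equation}
This is the argument of \cite[Proposition~6.2 and Corollary~6.3]{ROC}, arranged so that the factor $|\cL|$ is not iterated.

\section{A counterexample in optimal stopping}\label{sec:incons}

In the following problem, the reinforcing function at date $1$ consists of a useful part of size $M^{-1/2}$ and a spike of height one on a set of probability $o(1/M)$. A new sample does not meet the spike. However, the later regressions place it exactly on one of their own trajectories.

Let the \emph{label} $N$ have law $\Prob(N=n)=1/(2|n|(|n|+1))$ on $\mathbb Z\setminus\{0\}$, and let $\xi$ be independent and uniform on $[0,2]$. Take $J=5$, a deterministic $X_0=x_0$, $X_j=(j,N)$ for $1\le j\le4$, and $X_5=(5,N,\xi)$. Put
\[
h_n=2^{-2^{|n|}},\qquad t_n=\operatorname{sign}(n)\,|n|^{-2/3}.
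\]
There is one right. The payoffs and the basis functions vanish except for the following values:
\begin{align*}
g_5(5,n,\xi)&=\xi h_n,& g_5(4,n)&=h_n,& g_5(1,n)&=\indic{n=1},\\
g_4(4,n)&=(1+t_n)h_n,& g_4(3,n)&=1,& g_4(1,n)&=\indic{n\ne1},\\
g_3(3,n)&=2-\indic{n>0},& g_3(2,n)&=\indic{n>0},& g_3(1,n)&=h_n^{5/4}\indic{|n|>1},\\
g_2(2,n)&=2+\indic{n=1},& g_2(1,n)&=(2-h_n^{3/4})\indic{|n|>1},& g_1(1,n)&=11/4,\\[1ex]
\psi_1(3,n)&=(1+t_n)h_n\indic{n>0},&\psi_2(3,n)&=h_n\indic{n<0},&&\\
\psi_4(1,n)&=\indic{|n|=1},&\psi_5(1,n)&=h_n^{5/4}\indic{|n|>1},&&
\end{align*}
and $\psi_3(x_0)=\psi_3(1,n)=\psi_3(2,n)=1$. The payoffs lie in $[0,3]$ and the basis functions in $[0,1]$. Along a trajectory no payoff after date $2$ exceeds $2$. Hence $c_1^*(1,n)=2+\indic{n=1}$ and $v_0^*(x_0)=11/4+1/16$.

Throughout this section $I\ge4$, so the dates $1,\dots,4$ follow the full recursion, and $W_j=W\in[3,\infty]$ is constant. Let $Z$ be a centred normal variable with variance $\E h_N^4/(3(\E h_N^2)^2)$. This variance is at most $2/3$, because $h_N^2\le1/16$ and $\E h_N^2\ge1/32$.

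\begin{lemma}\label{lem:spike}
Under either sampling scheme there are random variables $\tau$ and $n_*$ such that $\sqrt M\tau\to Z$ in law, and such that the following hold with probability tending to one as $M\to\infty$.
\begin{enumerate}
\item We have $n_*\ge M^{0.7}$, and exactly one trajectory used at date $3$ has $|N|=n_*$.
\item We have $v_2(2,n)=2+\indic{n=1}$. On the states $(1,n)$, the space $\Psi_1$ is spanned by $\psi_3,\psi_4,\psi_5$ and $\tau\indic{n=1}+e_n$, where $e_{\pm1}=0$ and $\sup_n|e_n-\indic{|n|=n_*}|\le M^{-2}$.
\end{enumerate}
If $W<\infty$, then moreover $\delta_2,\delta_3,\delta_4\to0$.
\end{lemma}

\begin{proof}
\emph{Date 4.} The only regressor that does not vanish on the sample is $v_5=g_5$. Thus $c_4=(1+\tau)g_5$ with
\[
\tau=\sum_mh_{N_m}^2(\xi_m-1)\Big/\sum_mh_{N_m}^2\in[-1,1],
\]
and $\sqrt M\tau\to Z$ by the central limit theorem. We obtain $v_4(3,n)=1$, $v_4(2,n)=0$, $v_4(1,n)=1+\tau\indic{n=1}$ and
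\begin{equation}\label{eq:v4}
v_4(4,n)=\psi_1(3,n)+(1+\tau)\psi_2(3,n)+\phi_n,\qquad
\phi_n=h_n(|\tau|-|t_n|)^+\indic{n\tau>0}.
\end{equation}
Each of the following events has probability tending to one:
\begin{itemize}
\item $M^{-0.51}\le|\tau|\le M^{-0.49}$;
\item $\bigl||\tau|-|t_n|\bigr|\ge h_n^{1/10}$ for all $|n|\ge M^{0.7}$;
\item the sample of date $3$ contains labels of both signs with $|n|>M^{0.8}$;
\item no absolute value $|n|\ge M^{0.7}$ occurs twice in that sample.
\end{itemize}
For the second event, note that given the labels $\tau$ has a density bounded by $M/2$, and use a union bound. The third follows from $\Prob(N\ge n)=1/(2n)$. The last fails with probability at most $M^2\sum_{n\ge M^{0.7}}n^{-4}\to0$.

We work on these events. Some label in the sample of date $3$ has $\phi_n>0$. Let $n_*$ be the smallest absolute value of such a label, and put $h=h_{n_*}$. Then $n_*>|\tau|^{-3/2}\ge M^{0.7}$, which proves (1). In particular $h$ is eventually smaller than any fixed power of $1/M$. Over this sample,
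\begin{equation}\label{eq:sumphi}
h^{11/10}\le\sum_m\phi_{N_m}\le M|\tau|h.
\end{equation}

\emph{Date 3.} We regress \eqref{eq:v4} on $\psi_1$, $\psi_2$ and $v_4(3,\cdot)=1$, whose normalized Gram matrix has a non-singular limit. The coefficients of $\psi_1$ and $\psi_2$ therefore tend to one. The coefficient of $v_4$ is
\[
\gamma=\sum_m\phi_{N_m}q_m\Big/\sum_mq_m^2,
\]
where $q$ is the residual of the constant $1$ after regression on $\psi_1,\psi_2$. Here $M^{-1}\sum q_m^2$ has a positive limit, and $q_m\to1$ uniformly over those $m$ with $|N_m|\ge M^{0.7}$. By \eqref{eq:sumphi}, with probability tending to one,
\begin{equation}\label{eq:gamma}
h^{6/5}\le\gamma\le h.
\end{equation}
Since $c_3(3,n)\le1/2+o(1)$, we get $v_3(3,n)=2-\indic{n>0}$. Also $v_3(2,n)=\indic{n>0}$ and
\[
v_3(1,n)=\gamma(1+\tau\indic{n=1})\quad\text{if }|n|=1,\qquad
v_3(1,n)=\max\{h_n^{5/4},\gamma\}\quad\text{if }|n|>1.
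\]

\emph{Date 2.} As soon as both signs occur in the sample, the fit is $2\psi_3-v_3$. Thus $v_2(2,n)=g_2(2,n)$, and on the states $(1,n)$
\[
v_2=2\psi_3-\gamma\psi_4-\psi_5-\gamma(\tau\indic{n=1}+e_n),\qquad
e_n=\frac1\gamma\min\bigl\{h_n^{3/4}-h_n^{5/4},\,(\gamma-h_n^{5/4})^+\bigr\}.
\]
Now use \eqref{eq:gamma}. If $|n|<n_*$, then $h_n\ge h^{1/2}$ and $e_n=0$. If $|n|=n_*$, then $e_n=1-h^{5/4}/\gamma\in[1-h^{1/20},1]$. If $|n|>n_*$, then $h_n\le h^2$ and $0\le e_n\le h^{3/10}$. This proves (2). None of the values used is affected by truncation.

Finally, the distance from $P_jv_{j+1}$ to $\Psi_j$ is zero for $j=4$, at most $|\tau|$ for $j=3$, and zero with probability tending to one for $j=2$. It never exceeds $W$, which gives the last claim.
\end{proof}

\begin{theorem}\label{thm:incons}
Consider the above problem with $I\ge4$ and a constant truncation level $W$, and let $M\to\infty$.
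\begin{enumerate}
\item If $3\le W<\infty$, then $\delta_j\to0$ for all $j$ under either sampling scheme. With independent samples, $\cE_j\to0$ for all $j$.
\item With a single sample and $3\le W\le\infty$,
\[
v_0^*(x_0)-v_0(x_0)\longrightarrow\min\Bigl\{\frac1{16},\frac1{8+Z^2}\Bigr\}\qquad\text{in law}.
\]
For all large $M$, the loss is at least $1/16$ with probability greater than $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Clearly $\delta_0=0$. On the event of Lemma~\ref{lem:spike}, the function $2+\indic{n=1}+e_n/\tau$ belongs to $\Psi_1$. Its distance from $P_1v_2$ in $L^2(\mu_1)$ is at most $(n_*^{-1}+M^{-2})/|\tau|$, which tends to zero in probability. Bounded convergence gives $\delta_1\to0$. Now apply \eqref{eq:independent}.

(2) At date $1$ we regress $2+\indic{n=1}$ on $\tau\indic{n=1}+e_n$ and on the span of $\indic{|n|=1}$, $\indic{|n|>1}$ and $\psi_5$. Project out this span first. The residual of $\indic{n=1}$ is supported on $|n|=1$, and its sum of squares is $S=(1/8+o_P(1))M$.

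Because the sample is that of date $3$, exactly one trajectory lies on the spike. Hence the projection of $e$ has coefficients $O_P(1/M)$. The residual of $e$ is supported on $|n|>1$ and has sum of squares $1+o_P(1)$. The coefficient $\beta$ of $\tau\indic{n=1}+e_n$ thus satisfies
\[
\beta=\frac{\tau S}{\tau^2S+1+o_P(1)}=O_P(\sqrt M),\qquad
\rho\coloneqq\beta\tau\longrightarrow\frac{Z^2}{8+Z^2}\quad\text{in law}.
\]
The fitted values at $n=\pm1$ are $5/2\pm\rho/2+o_P(1)$. On the other trajectories they are uniformly $2+o_P(1)$, apart from one value $O_P(\sqrt M)$ on the spike. The regression at date $0$ is a sample mean, so
\[
v_0(x_0)=\frac1M\sum_m\max\Bigl\{\frac{11}4,c_1(1,N_m)\Bigr\}
=\frac{11}4+\frac18\Bigl(\rho-\frac12\Bigr)^++o_P(1).
\]
This gives the limit law. The probability that $c_1(1,1)<11/4$ tends to $\Prob(Z^2<8)>0.99$. In that case the strategy stops at the state $(1,1)$, which has probability $1/4$, and receives $11/4$ instead of $3$.
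\end{proof}

\section{Convergence analysis}\label{sec:upper}

We now prove a substitute for \eqref{eq:independent}. Both the target and the regressors depend on the sample, so we argue uniformly over all functions that the recursion can produce. Put
\begin{equation}\label{eq:D}
p=(I+1)|\cL|(K+R),\qquad D=p\,\bigl((I+1)|\cL|\log(2|\cK|)+\log(2M)\bigr).
\end{equation}
For stopping with one right, put instead
\begin{equation}\label{eq:Dstop}
p=(I+1)(K+1),\qquad D=p\log(2M).
\end{equation}

Fix $j$ and $y$. The evaluation of $c_j(y,x)$ passes through at most $I+1$ layers $c_j^{(I)},c_{j+1}^{(I-1)},\dots$ and involves at most $p$ regression coefficients. Letting these vary freely gives a deterministic class $\mathcal C$ of functions. It contains $c_j(y)$ and every $w\in\Psi_j^y$ with $\|w\|_\infty\le W_j$. Define the class $\mathcal V$ in the same way from $v_{j+1}(y)$. For admissible levels, both classes are bounded by $W_j$.

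\begin{lemma}\label{lem:net}
Let the levels be admissible and $M\ge p$. For every probability measure $\nu$ on $\mathcal X$, each of $\mathcal C$ and $\mathcal V$ contains a $W_j/M$-net for $L^1(\nu)$ with at most $e^{CD}$ elements.
\end{lemma}

\begin{proof}
We may assume $W_j=1$. Write $f_\theta$, $\theta\in\R^p$, for the members of the class, and fix $x\in\mathcal X$ and $t\in\R$. Once the outcome of every truncation and every maximum is specified, all intermediate values in the evaluation of $f_\theta(x)$ are polynomials in $\theta$ of degree at most $I+1$. There are at most $(3|\cK|)^{(I+1)|\cL|}$ specifications. Each involves at most $(I+1)|\cL|(|\cK|^2+2)$ comparisons, and one more with $t$. Hence the signs of $Q$ polynomials decide whether $f_\theta(x)>t$, where
\[
\log Q\le C(I+1)|\cL|\log(2|\cK|).
\]

For one right, a layer receives a single number. It returns either the payoff, or one of the two truncation values, or an affine function of that number. Each layer thus adds only three polynomials to the list of possible values, and we may take $Q\le C(I+1)^2$.

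By Warren's theorem \cite{War}, in the form given in \cite{GJ}, $q$ polynomials of degree at most $d$ in $p$ variables realize at most $(Cdq)^p$ sign vectors in $\{-1,0,1\}^q$. Suppose that $F\ge2$ members of the class have mutual distances greater than $1/M$. Draw $n=\lceil4M\log F\rceil$ independent points $(x,t)$ from the product of $\nu$ and the uniform law on $[-1,1]$. The subgraphs of two given members contain the same points with probability at most $e^{-n/(2M)}\le F^{-2}$. So some draw separates all pairs, and $F\le(C(I+1)Qn)^p$.

For $u=p^{-1}\log F$ this gives $u\le\log(C(I+1)QMp)+\log u$, hence $u\le2\log(C(I+1)QMp)$. Since $I+1\le p\le M$, we obtain $\log F\le CD$. A maximal separated set is the required net.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the cash-flows be bounded and the truncation levels admissible. With a single sample, for all $j<J$ and $y\in\cL$,
\[
\E\|c_j(y)-P_jv_{j+1}(y)\|_{L^2(\mu_j)}^2\le CW_j^2\frac DM+2\bar\delta_j^2,
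\]
where $D$ is given by \eqref{eq:D}, or by \eqref{eq:Dstop} for one right. Consequently
\begin{equation}\label{eq:single}
\cE_j\le\sqrt{|\cL|}\,\sum_{l=j}^{J-1}\Bigl(CW_l\sqrt{D/M}+\sqrt2\,\bar\delta_l\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $W_j=1$ and $M\ge p$, since for $M<p$ the claim is trivial. Let $\pi$ be the law of $(X_j,X_{j+1})$ and $\pi_M$ the empirical law of the sampled pairs $Z_m=(X_j^{(m)},X_{j+1}^{(m)})$. For $c\in\mathcal C$ and $v\in\mathcal V$ put
\[
f_{c,v}(x,x')=\tfrac14\bigl[(c(x)-v(x'))^2-(P_jv(x)-v(x'))^2\bigr].
\]
Each such $f$ satisfies $|f|\le1$, $\pi f=\frac14\|c-P_jv\|_{L^2(\mu_j)}^2$ and $\pi f^2\le4\pi f$. Also
\[
|f_{c,v}-f_{\tilde c,\tilde v}|(x,x')\le|c-\tilde c|(x)+P_j|v-\tilde v|(x)+2|v-\tilde v|(x').
\]
Apply Lemma~\ref{lem:net} to $\mathcal C$ with the empirical law of $X_j$. Apply it to $\mathcal V$ with the average of $M^{-1}\sum_mP_j(X_j^{(m)},\cdot)$ and the empirical law of $X_{j+1}$. It follows that the functions $f$ have a $C/M$-net in $L^1(\pi_M)$ with at most $e^{CD}$ elements.

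We claim that $\Gamma_\pm=\sup_f\{\pm(\pi-\pi_M)f-\frac13\pi f\}$ satisfies $\E\Gamma_\pm\le CD/M$. With $\tilde f=\pm f-f^2/24$, the expression in braces is at most
\[
\pm(\pi-\pi_M)f-\tfrac1{12}\pi f^2=(\pi-\pi_M)\tilde f-\tfrac1{24}(\pi+\pi_M)f^2.
\]
By Jensen's inequality we may replace $\pi$ on the right by the empirical law of an independent copy of the sample. Exchanging the two samples according to independent signs $\sigma_m$ gives
\[
\E\Gamma_\pm\le\frac2M\,\E\sup_f\sum_m\Bigl(\sigma_m\tilde f(Z_m)-\frac{f(Z_m)^2}{24}\Bigr).
\]
Condition on the sample. Passing to the net changes the supremum by at most $C$. Since $\tilde f^2\le2f^2$, the sum $Y_f$ under the supremum satisfies $\E e^{Y_f/24}\le1$ for each $f$. Its maximum over the net therefore has expectation at most $24\,CD$, which proves the claim.

Let $w\in\Psi_j^y$ with $\|w\|_\infty\le1$, and put $\hat f=f_{c_j(y),v_{j+1}(y)}$ and $f=f_{w,v_{j+1}(y)}$. The targets lie in $[-1,1]$, so truncation does not increase the sum of squared residuals, and $\pi_M\hat f\le\pi_Mf$. Hence
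\[
\tfrac23\pi\hat f\le\pi_M\hat f+\Gamma_+\le\tfrac43\pi f+\Gamma_++\Gamma_-.
\]
Take the infimum over $w$ and then the expectation. Finally, \eqref{eq:single} follows from \eqref{eq:propagation}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:incons}, $\bar\delta_l$ cannot be replaced by $\delta_l$ in \eqref{eq:single}. The restriction does not affect the argument for reinforcement in \cite[Proposition~6.6]{ROC}, which uses the bounded comparison function $w=v_{j+1}(y)$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We show that the factors $KI$ and $KI^2$ in $D$ are needed. The examples have $L\in\{1,2\}$ rights and $J=I$, so the algorithm is the full recursion. Throughout, $K\ge10$, $I$ exceeds a large absolute constant, and $M\ge KI^L$. At date $1$ the holder chooses between a sure payment and a slightly better coin toss. The payoffs after date $2$ are negligible, but the regressions at those dates record the coins of the sample in the function $v_2$.

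\subsection{A common construction}

Let $\mathcal S$ be a finite set of \emph{letters} with a distinguished letter $o$. On $\mathcal S$ we are given a function $g\ge0$ and $K$ basis functions whose span contains the constants. Let $x_1,\dots,x_J$ be random letters, and let $\xi\in\{0,1\}$ be a fair coin independent of $x_1$. The Markov chain is the history
\[
X_0=(o),\qquad X_1=(o,x_1),\qquad X_j=(o,x_1,\xi,x_2,\dots,x_j),\quad j\ge2,
\]
on the finite space of all such strings. A function on $\mathcal S$ acts on a string through its last letter. For constants $\Delta,\varepsilon>0$ put
\[
g_0\equiv3(L-1),\qquad g_1\equiv\tfrac32-\Delta,\qquad g_j=\varepsilon g\quad\text{for }j\ge3.
\]
Let $g_2=1+\xi$ on strings of date $2$, and $g_2=\varepsilon g$ on all other strings. Take $W_j=\sum_{l>j}\|g_l\|_\infty$, and choose $\varepsilon$ so small that $JW_2\le1/M$.

At any depth and under either sampling scheme, $v_2(1,X_2)=1+\xi$, and for $L=2$ also $|v_2(2,X_2)-1-\xi|\le W_2$. Comparing with constants, we find $\bar\delta_0=0$ and $\bar\delta_j\le W_2$ for $j\ge1$. Thus
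\begin{equation}\label{eq:small}
\sum_jW_j\le6,\qquad\sum_j\bar\delta_j\le\frac1M,\qquad c_1^*(1,X_1)=\frac32.
\end{equation}

From now on we consider the full recursion on a single sample. The functions $c_j$ for $j\ge2$ depend only on the last letter, and so does $v_2$ on strings of date $1$. We measure them in units of $\varepsilon$, so they are computed with the payoff $g$ and truncation levels at least $\|g\|_\infty$.

In both examples $x_1$ takes values in $\cU\cup\{o\}$, and each letter of $\cU$ has probability $\lambda/M$ for some $\lambda\le1$. A combination of the basis functions equals one on $\cU$ and zero at $o$. Put $\cM=\{m:x_1^{(m)}\in\cU\}$ and $\chi=\xi-1/2$.

\begin{lemma}\label{lem:overfit}
Let $\theta>0$. Suppose that a random function $f$ agrees with an element of $\Psi_1$ on the sampled letters of $\cU$, and that
\begin{equation}\label{eq:gain}
\E\sum_{m\in\cM}\bigl(2\chi_mf(x_1^{(m)})-f(x_1^{(m)})^2\bigr)\ge\theta|\cU|.
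\end{equation}
If $\Delta=\theta/4$, then $\cE_1^2$ and the expected loss are both at least $\lambda\theta^4|\cU|/(128M)$.
\end{lemma}

\begin{proof}
Note that \eqref{eq:gain} forces $\theta\le1/4$. Let $3/2+e$ be the untruncated fit for $y=1$ at date $1$. The letter $o$ is fitted separately. Hence on $\cM$ the vector $e_m=e(x_1^{(m)})$ is the orthogonal projection of $(\chi_m)$ onto a space containing $f$ and the constants. With all sums over $\cM$, this gives $\E\sum e_m^2\ge\theta|\cU|$ and
\[
\sum e_m^2=\sum\chi_me_m=\sum(\chi_m-\tfrac12)e_m+\tfrac12\sum\chi_m\le\sum e_m^-+\tfrac12\sum\chi_m.
\]
The last sum has mean zero, and $e^-\le\Delta+\frac12e^2+\frac12\indic{e<-\Delta}$. Since $\E|\cM|\le|\cU|$, we obtain $\E\sum\indic{e_m<-\Delta}\ge\theta|\cU|/2$.

Let $V$ be the number of letters in $\cU$ with $e<-\Delta$. The number of trajectories with a given first letter in $\cU$ has second moment at most $2$. By the Cauchy--Schwarz inequality, $\theta|\cU|/2\le(2|\cU|\,\E V)^{1/2}$, so $\E V\ge\theta^2|\cU|/8$.

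At each of these $V$ letters, $c_1(1)<3/2-\Delta$ also after truncation. This gives $\cE_1^2\ge\Delta^2\lambda\E V/M$. The optimal strategy arrives at date $1$ with one right, and the other action at date $0$ loses at least $3/2$. A computed strategy that arrives with one right stops at these $V$ letters and loses $\Delta$ at each. In either case the loss is at least $\Delta\lambda V/M$.
\end{proof}

\subsection{Single exercise right}

Here every fourth regression stores about $K$ averages of coins. The position of a maximum over the dates selects which of them is read.

\begin{proposition}\label{prop:one}
For $L=1$ there is a construction as above with $\lambda=1/2$ and $|\cU|\ge KI/C$ in which \eqref{eq:gain} holds with $\theta=1/80$.
\end{proposition}

\begin{proof}
Put $q=K-3$, $B=4J^2$ and $G_j(u)=4ju-2j^2$. Letters are tuples $(\kappa,u,\zeta,s)$ with \emph{group} $\kappa\in\{0,\dots,q\}$ and payoff $g=s$. The basis consists of $u$, $\zeta$ and the indicators of the $q+1$ groups. Let $o=(0,0,0,2B)$ and
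\[
\cU=\bigl\{(\kappa,u,0,B-2(u-2)^2):1\le\kappa\le q,\ 3\le u\le J,\ u\equiv3\bmod4\bigr\}.
\]
Write $|\cU|=qn$, so that $J/5\le n\le J$ and $\Prob(x_1=o)\ge1/2$. A trajectory whose first letter lies in $\cU$, with entries $\kappa$ and $u$, continues for $j\ge2$ with
\[
x_j=(\kappa,0,\zeta_j,B+G_j(0)+\zeta_j),\qquad\zeta_j=\chi\,(\indic{j=u}-\indic{j=u+2}).
\]
A trajectory with $x_1=o$ chooses $(u,\zeta,\sigma)$ uniformly among zero and the three unit vectors, independently of $\xi$, and continues with
\[
x_j=(0,u,\zeta,B+G_j(u)-j\zeta+\sigma).
\]
The set $\mathcal S$ consists of the letters just listed, and $0\le g\le2B=\|g\|_\infty$. Let $\Omega_0$ be the event that all four choices occur in the sample. We work on $\Omega_0$ and consider only groups that occur in the sample.

Let $a_{j,\kappa}$ be the sample average of $\zeta_j$ in group $\kappa\ge1$, and put $a_{j,0}=0$. We claim that for $2\le j<J$
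\begin{equation}\label{eq:lindley}
c_j=v_{j+1}+d_j,\qquad d_j(\kappa,u,\zeta,s)=G_{j+1}(u)-G_j(u)-\zeta+a_{j+1,\kappa}.
\end{equation}
Assume this for all later dates. At letters with $u\le1$ all $d_l$, $l\ge2$, are negative, so $v_{j+1}=s$ there. These include all letters visited from date $2$ on. The regression at date $j$ is thus one of $s(x_{j+1})$ on $s(x_j)$ and the basis.

The function $s+d_j$ has residual zero in group $0$, and residual $\zeta_{j+1}-a_{j+1,\kappa}$ in group $\kappa\ge1$. For odd $j$ this vanishes. For even $j$ all trajectories of the group are at the same letter and their residuals sum to zero. Hence $s+d_j$ is a least squares fit. On $\Omega_0$ the regressors that do not vanish on the sample are linearly independent on it, so the untruncated fit is $v_{j+1}+d_j$.

Iterating $v_j=\max\{s,v_{j+1}+d_j\}$ gives, on $\cU$,
\[
v_j=s+\max_{j\le l\le J}\Bigl\{G_l(u)-G_j(u)+\sum_{i=j+1}^la_{i,\kappa}\Bigr\}.
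\]
We have $G_u(u)-G_l(u)=2(u-l)^2$. The sums $\sum_{i=3}^la_{i,\kappa}$ lie in $[-\frac12,\frac12]$, and for $l=u$ the sum is $a_{u,\kappa}$. In particular $v_j\le B+1$ on $\cU$ at each stage of the induction. As $|d_j|\le4J+4$, truncation is never active, which completes the proof of \eqref{eq:lindley}. For $j=2$ the maximum is attained at $l=u$, so
\[
v_2=B+a_{u,\kappa}\qquad\text{on }\cU.
\]

Take $f=t\,a_{u,\kappa}\indic{\Omega_0}$ with $t=n/10$. Let $M_{u,\kappa}$ count the trajectories whose first letter has entries $\kappa,u$, and put $M_\kappa=\sum_uM_{u,\kappa}$. Averaging over the coins, the left side of \eqref{eq:gain} equals
\[
\frac14\sum_{\kappa=1}^q\E\Bigl[\indic{\Omega_0}\indic{M_\kappa\ge1}\Bigl(2t-t^2\sum_u\frac{M_{u,\kappa}^2}{M_\kappa^2}\Bigr)\Bigr].
\]
The two indicators both equal one with probability at least $1-4(7/8)^M-e^{-n/2}\ge1/2$. Given $M_\kappa\ge1$, the inner sum has mean at most $1/M_\kappa+1/n$. As $M_\kappa$ is binomial with mean $n/2$,
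\[
\E[\indic{M_\kappa\ge1}/M_\kappa]\le2\,\E[1/(M_\kappa+1)]\le4/n.
\]
The left side of \eqref{eq:gain} is therefore at least $\frac q4(t-5t^2/n)=qn/80$.
\end{proof}

\subsection{Two exercise rights}

With a second right, a layer can pass a number on unchanged and apply a positive part at the same time. This allows it to read binary digits, so that each coefficient can store of the order of $I$ coins. A coefficient is an average over a random number $\nu$ of trajectories, and $\nu$ has to be recovered first.

Put $n=\lfloor(J-3)/5\rfloor$, $\lambda=1/20$, $\omega=1/(4n^2)$ and $\cN=\mathbb Z\cap[\frac34\lambda n,\frac54\lambda n]$. Write $\langle r\rangle$ for the distance from $r$ to $\mathbb Z$. A \emph{step} is a map
\begin{equation}\label{eq:step}
r\mapsto\beta r+\beta'b^++\beta'',\qquad b=\alpha r+\alpha'k+\alpha'',
\end{equation}
where $k$ is a parameter and the six coefficients are real constants.

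\begin{lemma}\label{lem:decode}
For large $n$ there is a composition $\Phi(r,k)$ of at most $4n$ steps such that, for $k\in\{1,\dots,n\}$, we have $0\le\Phi(\cdot,k)\le1/2$ and
\[
\Phi\Bigl(\frac{d+\omega\Sigma}\nu,k\Bigr)=\langle2^{k-1}\Sigma\rangle\,\indic{d=1}
\qquad\text{for }\nu\in\cN,\ d\in\{0,1,2,\dots\},\ 0\le\Sigma\le\nu.
\]
\end{lemma}

\begin{proof}
The intervals $[1/\nu,1/\nu+\omega]$, $\nu\in\cN$, are disjoint. Let $F$ be the continuous function that is zero to the left of all of them, has slope $\nu/\omega$ on the interval of $\nu$, rises linearly by one across each gap, and is constant to the right of all of them. Then $0\le F\le n^2$, and $F$ is an integer at all endpoints.

Let $r=(d+\omega\Sigma)/\nu$. If $d=1$, then $F(r)\equiv\Sigma$ modulo one. If $d=0$, then $r\le\omega$ lies to the left of the intervals. If $d\ge2$, then $r\ge8/(5\lambda n)>4/(3\lambda n)+\omega$ lies to their right. In the last two cases $F(r)$ is an integer.

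An increasing piecewise linear bijection of $\R$ with $l\ge1$ kinks is a composition of $l$ such maps with one kink each, as one sees by removing one kink at a time. The function $F$ is such a bijection with at most $2|\cN|-2$ kinks, followed by a cut-off from below and one from above. So $F$ takes at most $2|\cN|\le n$ steps.

Next apply $r\mapsto r+(r+n^2(2k-2l-1))^+$ for $l=n-1,\dots,1$, in this order. While $l\ge k$, the value $r\in[0,n^2]$ is unchanged. Each of the remaining $k-1$ steps doubles $r$ and adds an integer in $[0,2n^3]$. The result is congruent to $2^{k-1}F$ modulo one and lies in $[0,3n^32^{n-1}]\subset[0,4^n]$.

Finally apply $r\mapsto|r-2^l|$ for $l=2n-1,\dots,0$, and then $r\mapsto\min\{r,1-r\}$. These $2n+1$ steps compute $\langle r\rangle$.
\end{proof}

\begin{proposition}\label{prop:two}
For $L=2$ there is a construction as above with $\lambda=1/20$ and $|\cU|\ge KI^2/C$ in which \eqref{eq:gain} holds with $\theta=1/8000$.
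\end{proposition}

\begin{proof}
\emph{Letters and basis.} Put $q=K-9$. Let $\mathcal A\subset[0,1]$ be the finite set of all averages of at most $M$ numbers, with repetitions, from $\{0,1,\omega2^{-1},\dots,\omega2^{-n}\}$. There are three kinds of letters:
\begin{itemize}
\item the letter $o$, with $g=0$;
\item the finitely many \emph{payment letters} $[s,t]$ used below, with $0\le t\le s\le1$ and $g=s$;
\item the \emph{work letters} $(\kappa,u,k,a)$, with $g=1/4$. Here $\kappa\in\{0,\dots,q\}$ and $u,k\in\{0,\dots,n\}$, while $a\in\mathcal A$ if $\kappa=0$ and $a=0$ otherwise.
\end{itemize}
The basis consists of the indicators of the three kinds, the functions $s,t$ on payment letters, and the functions $u,u^2,k,a,\indic{\kappa=1},\dots,\indic{\kappa=q}$ on work letters. Each is extended by zero to the other kinds. Let $\cU$ be the set of work letters with $\kappa,u,k\ge1$, so $|\cU|=qn^2$.

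\emph{The intended computation.} Let $A=(A_{u,\kappa})$ be an array with entries in $\mathcal A$ and $A_{u,0}=A_{0,\kappa}=0$. On work letters put $r_{-1}=r_0=b_0=0$ and
\[
b_i=a+A_{i,\kappa}-(u-i)^2,\qquad r_i=r_{i-1}+b_i^+,\qquad1\le i\le n.
\]
Then $b_i^+=(a+A_{u,\kappa})\indic{u=i}$. For $n<i\le T$, where $T\le5n\le J-3$, let $b_i$ and $r_i$ be obtained from $r_{i-1}$ by the successive steps \eqref{eq:step} of $\Phi$. Thus $r_T=\Phi(A_{u,\kappa},k)$ on $\cU$. On letters with $\kappa=0$, the functions $r_i$ and $b_i$ do not depend on $A$. Moreover,
\begin{equation}\label{eq:copy}
\begin{gathered}
r_i\text{ and }b_i^+\text{ take the same values at }(\kappa,u,k,0)\text{ as at }(0,u,k,A_{u,\kappa}),\\
\text{and the same values at }(0,0,0,0)\text{ as at }(0,0,0,1).
\end{gathered}
\end{equation}
Choose $\eta>0$ such that $\eta|r_i|\le1/8$ and $\eta|b_i|\le1/8$ for all $i$, all work letters and all arrays. Stage $i\in\{1,\dots,T\}$ will be carried out at date $j_i=T+2-i$.

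\emph{The trajectories.} Put $\mathbf h_i=(1,u,u^2,k,a,r_{i-2},b_{i-1}^+)$. For each $i$ choose at most seven work letters $x$ with $\kappa=0$ whose vectors $\mathbf h_i(x)$ span those of all work letters with $\kappa=0$. The pairs $(j_i,x)$ are called \emph{design pairs}. So are the pairs $(j,x)$ with $2\le j<J$ and $x\in\{[0,0],[1,0],[1,1]\}$. There are at most $10J$ design pairs.

Independently of $\xi$, a trajectory receives one of the following roles.
\begin{itemize}
\item For each $(\kappa,u,k,0)\in\cU$, with probability $\lambda/M$ it has this first letter. It then belongs to \emph{block} $(u,\kappa)$ and carries the number $z=\omega\xi2^{-k}$.
\item For each $u,\kappa\ge1$, with probability $1/M$ it is a \emph{marker}. It then has $x_1=o$, belongs to block $(u,\kappa)$ and carries $z=1$.
\item With the remaining probability, which is at least $1/2$, it has $x_1=o$ and is assigned a uniformly chosen design pair.
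\end{itemize}
From date $2$ on, a trajectory waits at $o$ until the date given by its role. A trajectory of block $(u,\kappa)$ is at $(\kappa,0,0,0)$ at date $j_u$ and then moves to
\[
\bigl[\tfrac12,\ \tfrac14+\eta(z-u^2)\bigr].
\]
A trajectory with design pair $(j,x)$ is at $x$ at date $j$. If $x$ is a work letter and $j=j_i$, it then moves to
\[
\bigl[\tfrac12+\eta r_{i-1}(x),\ \tfrac14+\eta b_i(x)\bigr].
\]
From $[s,t]$ every trajectory moves to $[t,0]$. This law does not depend on $A$.

Let $\Omega_0$ be the event that every design pair is assigned in the sample. From now on $A_{u,\kappa}$ is the sample average of $z$ in block $(u,\kappa)$, and zero if the block is empty.

\emph{The algorithm performs the computation.} We work on $\Omega_0$ and let $2\le j<J$. Suppose that, for $y=1,2$, the function $v_{j+1}(y)$ is affine on payment letters and $v_{j+1}(y,[t,0])=t$. This is true for $j+1=J$. Then $\Psi_j$ is the direct sum of its restrictions to the three kinds of letters, so the regression splits accordingly. Three affinely independent payment letters are sampled, hence $c_j(y,[s,t])=t$. This gives $v_j(1,[s,t])=s$ and $v_j(2,[s,t])=s+t$, and the induction continues.

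We claim that on all work letters, for $j=j_i$,
\begin{equation}\label{eq:program}
c_j(1)=\tfrac12+\eta r_{i-1},\qquad c_j(2)=\tfrac34+\eta r_{i-1}+\eta b_i.
\end{equation}
Note that this implies
\begin{equation}\label{eq:programv}
v_j(1)=\tfrac12+\eta r_{i-1},\qquad v_j(2)=\tfrac34+\eta r_{i-1}+\eta b_i^+.
\end{equation}
At dates after $j_1$ no work letter is sampled. The basis functions supported on work letters then get coefficient zero, so the value functions are constant on work letters. By this observation for $i=1$, and by \eqref{eq:programv} at the previous stage for $i>1$, the restriction of $\Psi_{j_i}$ to work letters is spanned by the components of $\mathbf h_i$ and the indicators $\indic{\kappa=l}$, $l\ge1$.

The right sides of \eqref{eq:program} lie in this span. They can be written so that $\indic{\kappa=l}$ appears only if $(l,0,0,0)$ is sampled at date $j_i$. At each sampled work letter they equal the average of the targets $s$ and $s+t$, respectively. For design pairs this holds by construction. At $(l,0,0,0)$ it holds because $r_{i-1}=0$ and $b_i=A_{i,l}-i^2$ there. So the right sides are least squares fits.

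The computed fit therefore differs from the right side by a function
\[
\boldsymbol\alpha\cdot\mathbf h_i+\sum_{l=1}^q\beta_l\indic{\kappa=l}
\]
that vanishes at the sampled work letters, with $\beta_l=0$ unless $(l,0,0,0)$ is sampled. By the choice of design pairs, $\boldsymbol\alpha\cdot\mathbf h_i=0$ whenever $\kappa=0$. By the second line of \eqref{eq:copy}, the coefficient of $a$ in $\boldsymbol\alpha$ is zero. By the first line, $\boldsymbol\alpha\cdot\mathbf h_i$ then vanishes on all work letters, and hence all $\beta_l$ vanish. The values in \eqref{eq:program} and those on payment letters lie in $[0,1]$ and are not truncated. This proves the claim.

Since $j_T=2$, formula \eqref{eq:programv} shows that $r_T$ agrees on $\cU$ with an element of $\Psi_1$. We take $f=r_T\indic{\Omega_0}/10$.

\emph{Correlation with the coins.} Condition on the first trajectory having first letter $(\kappa,u,k,0)\in\cU$. Let $\nu$ be the size of block $(u,\kappa)$ and $d$ its number of markers. Let $\Sigma=\sum\xi_m2^{-k_m}$, summed over the members that are not markers. Then $A_{u,\kappa}=(d+\omega\Sigma)/\nu$, and modulo one
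\[
2^{k-1}\Sigma\equiv\frac{\xi_1}2+\sigma,\qquad
\sigma=\sum_{m\ne1,\ k_m\ge k}\xi_m2^{k-1-k_m},\qquad\text{where }\E\sigma\le\frac\lambda2.
\]
None of $\nu$, $d$, $\sigma$ and $\Omega_0$ depends on $\xi_1$. Let $F_0$ and $F_1$ be the values of $r_T(x_1^{(1)})$ for $\xi_1=0$ and $\xi_1=1$, with the other trajectories fixed. Since $\langle\sigma+\frac12\rangle=\frac12-\langle\sigma\rangle$ and $\langle\sigma\rangle\le\sigma$, Lemma~\ref{lem:decode} gives
\[
\indic{\Omega_0}(F_1-F_0)\ge\tfrac12\indic{d=1}-2\sigma-\indic{\nu\notin\cN}-\indic{\Omega_0^c}.
\]
Here $\Prob(d=1)=(1-1/M)^{M-1}>1/3$. The variable $\nu-1$ is binomial with mean in $[\lambda n,\lambda n+1]$, so $\Prob(\nu\notin\cN)\le C/n$. Also $\Prob(\Omega_0^c)\le10Je^{-(M-1)/(20J)}$, and $M\ge J^2$. As $1/6-\lambda>1/10$, the right side has mean at least $1/10$ for large $J$.

The conditional mean of $\indic{\Omega_0}\chi_1r_T(x_1^{(1)})$ is thus at least $1/40$. Summing over trajectories and letters, and using $0\le r_T\le1/2$ on $\cU$, we get
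\[
\E\sum_{m\in\cM}\chi_mf(x_1^{(m)})\ge\frac{\lambda|\cU|}{400},\qquad
\E\sum_{m\in\cM}f(x_1^{(m)})^2\le\frac{\lambda|\cU|}{400}.
\]
This gives \eqref{eq:gain} with $\theta=\lambda/400$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $I_0$ with the following property. Let $L\in\{1,2\}$, $K\ge10$, $I\ge I_0$ and $M\ge KI^L$. Then there are a stopping problem with $L$ rights and horizon $J=I$ on a finite state space, and $K$ basis functions, such that the following hold for the levels $W_j=\sum_{l>j}\|g_l\|_\infty$.
\begin{enumerate}
\item We have $\sum_jW_j\le6$, and $\sum_j\bar\delta_j\le1/M$ at every depth and under either sampling scheme.
\item Standard regression on a single sample, and reinforced regression of any depth on independent samples, satisfy $\max_j\cE_j^2\le CK\log M/M$.
\item For reinforced regression of depth $I$ on a single sample, both $\cE_1^2$ and the expected loss are at least $KI^L/(CM)$.
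\end{enumerate}
Assertion (3) also holds for larger truncation levels and without truncation.
\end{theorem}

\begin{proof}
Assertion (1) is \eqref{eq:small}. Inserting it in \eqref{eq:single} at depth zero, and in \eqref{eq:independent}, gives (2). Assertion (3) follows from Lemma~\ref{lem:overfit} and Propositions~\ref{prop:one} and~\ref{prop:two}.

For the last sentence, let the levels be larger or infinite. On $\Omega_0$ the computations in the two propositions are unchanged. On the sample, the fitted values $c_2(1)$ are at most $\varepsilon\|g\|_\infty$: this follows from \eqref{eq:lindley} for $L=1$, and for $L=2$ from the values on work and payment letters, together with backward induction at $o$, where the fit is an average of targets. So the targets for $y=1$ at date $1$ are again $1+\xi_m$ on $\Omega_0$. The event $\Omega_0$ is independent of the coins, and $f$ vanishes outside it. The proof of Lemma~\ref{lem:overfit} therefore applies with all sums and $V$ multiplied by $\indic{\Omega_0}$.
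\end{proof}

\subsection{Conclusions}

By Theorem~\ref{thm:lower}, the factor $D$ in \eqref{eq:single} is optimal up to $O(\log M)$ for one right. For two rights it is optimal up to $O(1+I^{-1}\log M)$, and hence up to a constant when $KI^2\le M\le e^I$. In the worst case the full recursion over $J$ dates still loses a fixed amount with $KJ$ trajectories for one right, and with $KJ^2$ trajectories for two.

Reusing trajectories can even be worse than discarding most of them at each date. In the problem with two rights, divide the same $M$ trajectories into $J$ batches and use one batch per date. By \eqref{eq:independent} the mean squared error is then $O(KJ\log M/M)$, whereas using all trajectories at all dates gives at least $KJ^2/(CM)$.

All our examples exploit that $v_{j+1}$ is evaluated at states of date $j$ which $X_{j+1}$ never visits. They say nothing against the numerical results of \cite{ROC}. They show that a single-sample guarantee of the form \eqref{eq:independent} needs assumptions beyond boundedness. We do not know whether a fixed problem can be inconsistent in the sense of Theorem~\ref{thm:incons} at depths $1\le I\le3$.

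\end{document}
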